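# The Price of Invariance in Federated Learning: A Staircase of Round Complexities under Exit Strategy and Invariant Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FedIPG system of Hao et al. lets some clients exit and then aims at a parameter that is orthogonal to the gradient of every remaining client. This paper asks how many communication rounds it takes to reach a nonzero parameter of this kind, to accuracy $\varepsilon$. For smooth, strongly convex clients with linearly independent initial gradients, such a parameter always exists. Its cost is governed by one index $\gamma$, the ratio of curvature heterogeneity to gradient diversity. When the number $N$ of remaining clients equals the dimension, $O(\log^2(1/\varepsilon))$ rounds suffice for $\gamma<\sqrt2$. For $\sqrt k<\gamma<\sqrt{k+1}$ and $2\le k<N$, the optimal number of rounds is $\Theta(\varepsilon^{-(k-1)/2})$. The exit of one more client makes the cost logarithmic for every $\gamma$, but may shorten the parameter by a factor of order $\gamma$, and this factor is optimal. For least-squares clients, finding an invariant parameter is PPAD-complete.**

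***Index Terms*—Invariant learning, federated learning, parameter orthogonality, round complexity, fixed points, PPAD**

## I. Introduction

Edge devices collect data in different environments, and a federated model should rely on what these environments share. Hao et al. [1] express this goal through parameter orthogonality. After aberrant clients have exited, they seek a parameter $w$ with

$$\langle\nabla R_i(w),w\rangle=0\quad\text{for every remaining client } i,\tag{1}$$

where $R_i$ is the risk of client $i$. Their algorithm, FedIPG, adds $\lambda\langle\nabla R_i(w),w\rangle^2$ to each local loss.

The convergence analysis in [1] concerns the penalized objective with small $\lambda$, whose minimizer need not satisfy (1). The useless parameter $w=0$ always does. We therefore study (1) directly. Does it have a nonzero solution, how many rounds does it take to find one, and what does the exit of a client save?

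The contributions of this paper are as follows.

- **Existence.** A nonzero solution exists whenever the clients' gradients at the origin are linearly independent. In dimension $d$, up to $d$ clients can thus be kept (Theorem 1).
- **A staircase of round complexities.** With $d$ clients, the optimal exponent of $1/\varepsilon$ is a step function of the index $\gamma$ defined in (2). It is zero below $\sqrt2$ and rises by $1/2$ at each of $\sqrt2,\sqrt3,\dots,\sqrt{d-1}$. Between consecutive steps the upper and lower bounds match up to constants (Theorems 2 and 5). Below $\sqrt2$, the constants can be made polynomial in the problem parameters (Theorem 3).
- **The value of one exit.** With fewer than $d$ clients, logarithmically many rounds give a solution whose norm is at least $1/(1+3\gamma)$ of the largest possible. Improving this ratio by a large constant factor takes polynomially many rounds (Theorems 4 and 5).
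- **Hardness with full information.** For least-squares clients whose losses are known to the server, the problem is PPAD-complete (Theorem 6).

## II. Related Work

For linear predictors, the FedIPG penalty is the IRMv1 penalty of Arjovsky et al. [2]. Kamath et al. [3] solve the resulting equations in small examples and find unintended solutions. Rosenfeld et al. [4] construct such solutions in a Gaussian model with few environments. Theorem 1 is an existence statement of the same kind for general convex losses. On the computational side, Gu et al. [5] prove that it is NP-hard to test for a nontrivial invariant set of variables, and Zhou et al. [6] give conditional hardness results for removing spurious correlations. Wang et al. [7] give an efficient method for a different criterion, equality of risks, under causal assumptions. We know of no earlier tight bound for solving (1), nor of a hardness result for it in the regime where a solution is guaranteed.

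In fixed-point computation, the query complexity on a grid $[n]^d$ is $\Theta(n^{d-1})$ for fixed $d\ge2$, by work of Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [9], and Chen and Teng [10]. Applied to (1), these methods give an exponent that grows with the number of clients. Much faster methods exist for contractions [11] and for maps that expand only slightly [12]. The maps in this paper can expand by a constant factor, but their Jacobians have bounded Frobenius norm. We show that this bound, in place of the dimension, determines the exponent.

Several tools are borrowed. Bisection by topological degree is classical [13], [9]. Smoothing a discrete hard instance at mesh $\sqrt\varepsilon$ follows Vavasis [14]. Bounding dimension through singular values goes back to Douady and Oesterlé [15]. Step 4 of the Appendix is a quantitative form of the area-contraction argument of Smith [16] and Li and Muldowney [17], and we claim no novelty for that step.

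## III. The System Model of Invariant Federated Learning

### A. The Federated System after Exit

There remain $N\le d$ clients, with risks $R_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ that sum to one. The global risk is $R=\sum_ip_iR_i$. Norms are Euclidean or operator norms unless marked. The first two assumptions follow [1].

**Assumption 1** (Smoothness and Convexity). We have $\mu I\preceq\nabla^2R_i\preceq LI$ with $0<\mu<L$. Also $\nabla^2R\succeq\bar\mu I$, where $\bar\mu\ge\mu$. One may always take $\bar\mu=\mu$.

**Assumption 2** (Lipschitz Hessians). Each $\nabla^2R_i$ is $\rho$-Lipschitz.

**Assumption 3** (Gradient Diversity). The vectors $b_i=-\nabla R_i(0)$ are linearly independent.

Let $B$ be the matrix with rows $b_i^\top$, and let $s^2$ be the smallest nonzero eigenvalue of $\sum_ip_ib_ib_i^\top$. The *heterogeneity index* is

$$\gamma=\frac{L-\mu}{\bar\mu}\cdot\frac{\|\nabla R(0)\|}{s}.\tag{2}$$

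It is unchanged when the losses or the parameter are rescaled. We rescale so that $\bar\mu=\|\nabla R(0)\|=1$. Then $\gamma=(L-\mu)/s$.

A parameter $w$ is *$\varepsilon$-invariant* if

$$w\ne0\quad\text{and}\quad|\langle\nabla R_i(w),w\rangle|\le\varepsilon\|w\|^2\ \text{ for all } i.$$

It is *invariant* if this holds with $\varepsilon=0$. The factor $\|w\|^2$ prevents a protocol from succeeding by shrinking $w$ to zero. For an invariant $w$, Assumption 1 gives
$$\tfrac\mu2\|w\|^2\le R_i(0)-R_i(w)\le\tfrac L2\|w\|^2,$$
so the norm measures the benefit to each client. Let $W$ be the largest norm of an invariant parameter.

The server knows $\mu,L,\rho,p$ and $B$. In one *round* it broadcasts a point $w$, and the clients reply with local information at $w$. Our protocols use only $\nabla R_i(w)$ and $\nabla^2R_i(w)w$, the two vectors that make up a FedIPG step. Our lower bounds allow the reply to contain all derivatives at $w$. Protocols may be randomized, must return a correct answer, and are charged their expected number of rounds.

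### B. The Invariant Parameter as a Fixed Point

Let $\iota(u)=u/\|u\|^2$ be inversion in the unit sphere. Throughout, $w=\iota(u)$ and $u=\iota(w)$. Define

$$F_i(u)=\langle\nabla R_i(w),u\rangle,\qquad\alpha_i(u)=F_i(u)+\langle b_i,u\rangle,\qquad T(u)=B^+\alpha(u),$$

where $B^+$ is the pseudoinverse. Then $w$ is $\varepsilon$-invariant exactly when $\|F(u)\|_\infty\le\varepsilon$. The definition of $s$ gives

$$\|B^+a\|^2\le s^{-2}\sum_ip_ia_i^2\qquad(a\in\mathbb R^N).\tag{3}$$

Let $K=\{B^+a: a\in[\mu,L]^N,\ \sum_ip_ia_i\ge1\}$. Since $\langle-\nabla R(0),B^+a\rangle=\sum_ip_ia_i$, every $u\in K$ satisfies $1\le\|u\|\le L/s$.

**Lemma 1** (Frobenius Bound). *For $u\neq0$ we have $\alpha(u)\in[\mu,L]^N$, $T(u)\in K$, and*

$$\|\nabla\alpha_i(u)\|\le\frac{L-\mu}{\|u\|},\qquad\|DT(u)\|_F\le\frac{\gamma}{\|u\|}.$$

*The local Lipschitz constant of $\nabla\alpha_i$ at $u$ is $O(L\|u\|^{-2}+\rho\|u\|^{-3})$, with an absolute implied constant.*

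*Proof.* We have $\alpha_i(u)=\langle\nabla R_i(w)-\nabla R_i(0),w\rangle/\|w\|^2$. Assumption 1 gives $\alpha_i\in[\mu,L]$ and $\sum_ip_i\alpha_i\ge1$.

Put $G(w)=\nabla R_i(w)+b_i-\frac{L+\mu}2w$. Then $G(0)=0$ and $\|DG\|\le(L-\mu)/2$. Since $\langle w,u\rangle=1$,

$$\alpha_i(u)=\tfrac{L+\mu}2+\langle G(w),u\rangle,\qquad\nabla\alpha_i(u)=G(w)+D\iota(u)^\top DG(w)u.$$

As $\|D\iota(u)\|=\|u\|^{-2}$, each of the last two terms has norm at most $(L-\mu)/(2\|u\|)$. Applying (3) to the columns of $D\alpha$ gives the bound on $DT$. The last claim follows from the same formula and $\|D^2\iota(u)\|=O(\|u\|^{-3})$. ∎

**Theorem 1** (Existence of an Invariant Parameter). *There is an invariant parameter in the span of the $b_i$, and $s/L\le W\le1$. If $N=d$ and $\gamma<1$, it is unique.*

*Proof.* By Brouwer's theorem, $T$ has a fixed point $u\in K$. Then $Bu=\alpha(u)$, that is, $F(u)=0$. Conversely, if $F(u)=0$, then $T(u)=B^+Bu$ is an orthogonal projection of $u$, so $\|u\|\ge\|T(u)\|\ge1$. If $N=d$, the zeros of $F$ are exactly the fixed points of $T$, and $T$ is $\gamma$-Lipschitz on $K$. ∎

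More than $d$ clients cannot be kept in general. For $R_i=\frac12\|w-w_i^*\|^2$, the equations read $\langle w_i^*,u\rangle=1$, and $d+1$ generic equations of this form have no solution. The case $N=d$ is therefore the one with the fewest exits.

## IV. Convergence Analysis of Invariant Protocols

### A. The Upper Bound for an Arbitrary Index

Let $N=d$ and $k=\lfloor\gamma^2\rfloor$. For $N<d$, one may restrict the losses to the span of the $b_i$, which preserves $\gamma$. In this subsection, implied constants depend on $N,\mu,L,\rho,p,B$, but not on $\varepsilon$ or otherwise on the losses.

Put $\Phi(a)=F(B^{-1}a)=\alpha(B^{-1}a)-a$ on the cube $Q_0=[\mu/2,2L]^N$. By Lemma 1, $\Phi$ and $D\Phi$ are $\Lambda$-Lipschitz for a known $\Lambda$. One round evaluates both at a point. On $\partial Q_0$ the field $\Phi$ points strictly inward and has norm at least $\mu/2$. Its degree on $Q_0$ is therefore nonzero.

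Call a dyadic subcube of $Q_0$, with center $c$ and diameter $t$, *active* if $\|\Phi(c)\|\le3\Lambda t$.

**Lemma 2** (Counting Active Cubes). *If $t\le\ell$, a set of diameter $\ell$ meets $O((\ell/t)^k)$ active cubes of diameter $t$.*

*Proof.* We may assume that $k<N$ and that $t$ is below a small constant. Fix $\gamma_1\in(\gamma,\sqrt{k+1})$ and put $q=\gamma_1/\sqrt{k+1}<1$. For an active center $c$, the point $u=B^{-1}c$ satisfies $\|T(u)-u\|=O(t)$. Hence $\|u\|\ge1-O(t)$ and $\|DT(u)\|_F\le\gamma_1$. The $(k+1)$-st singular value of $DT(u)$ is thus at most $q$.

Split $B^{-1}Q_0$ into $O(1)$ convex pieces, on each of which $DT$ varies by at most $(1-q)/2$. In a piece containing such a point $u^\circ$, let $P$ project onto the top $k$ right singular vectors of $DT(u^\circ)$. For two such points $u,u'$ in this piece, with $\Delta=u-u'$,

$$\|\Delta\|\le\|T(u)-T(u')\|+O(t)\le\gamma_1\|P\Delta\|+\tfrac{1+q}2\|\Delta\|+O(t).$$

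So $\|\Delta\|=O(\|P\Delta\|+t)$. The projections of the points being counted are covered by $O((\ell/t)^k)$ balls of radius $t$. Distinct centers are $\Omega(t)$ apart, so each ball receives $O(1)$ of them. ∎

> **Algorithm 1: Randomized Bisection for an Invariant Parameter**
>
> **Explore($\Sigma$).** Starting from $Q_0$, process each cube that meets $\Sigma$ as follows. Query its center $c$. Let $t$ be its diameter, and let $U=\{a\in Q_0:\|a-c\|\le t\}$.
> 1. If the cube is inactive, store the model $m\equiv\Phi(c)$.
> 2. If it is active and $\Lambda t^2>\varepsilon/4$, split it into its $2^N$ children.
> 3. Otherwise store $m(a)=\Phi(c)+D\Phi(c)(a-c)$. If $\|m(a)\|\le3\varepsilon/4$ for some $a\in U$, stop and return $\iota(B^{-1}a)$.
>
> **Server side.** Set $Q=Q_0$ and explore $\partial Q_0$. While $\operatorname{diam}Q>\varepsilon/\Lambda$:
> 1. Cut $Q$ across a longest side, at a uniformly random position in its middle third.
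> 2. Explore the cut.
> 3. Replace $Q$ by a part on which $\Phi$ has nonzero degree.
>
> Return $\iota(B^{-1}a)$ for any $a\in Q$.

**Theorem 2** (The Upper Bound on the Number of Rounds). *Algorithm 1 returns an $\varepsilon$-invariant parameter. Its expected number of rounds is $O(\log^2(1/\varepsilon))$ if $k\le1$, and $O(\varepsilon^{-(k-1)/2})$ if $k\ge2$.*

*Proof.* An affine model is within $\varepsilon/4$ of $\Phi$ on $U$. So an early return is correct, and if none occurs then $\|\Phi\|>\varepsilon/2$ on $U$. A constant model is within $\Lambda t$ of $\Phi$ on $U$, where $\|\Phi\|\ge2\Lambda t$. In both cases $\|m-\Phi\|<\|\Phi\|$ on $U$.

Average the stored models with weights proportional to $(t-\|a-c\|)_+$. This gives a continuous map $\tilde\Phi$ on the explored set, known to the server, with $\|\tilde\Phi-\Phi\|<\|\Phi\|$. The straight homotopy from $\Phi$ to $\tilde\Phi$ has no zero there. The server therefore knows the degree of $\Phi$ on each box whose boundary has been explored. By additivity of degree, one part of each cut box has nonzero degree. The final box contains a zero of $\Phi$, so the final return is also correct.

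The diameter of $Q$ decreases geometrically, so there are $O(\log(1/\varepsilon))$ cuts. Exploring $\partial Q_0$ takes $O(1)$ rounds, because small cubes that meet it are inactive.

Consider a cut of a box of diameter $\ell$. Its cost is at most $1+2^N$ times the number of cubes that are split. These cubes are active and have diameter $t>t_*=\sqrt{\varepsilon/(4\Lambda)}$. Each level with $t>\ell$ contributes $O(1)$ cubes. At a level with $t\le\ell$, the box meets $O((\ell/t)^k)$ active cubes, and the random cut meets each with probability $O(t/\ell)$. The expected cost is thus

$$O\Big(\log\frac1\varepsilon+\sum_{t_*<t\le\ell}(\ell/t)^{k-1}\Big),$$

where the sum is over dyadic levels. The sum is $O(\log(1/\varepsilon))$ for $k\le1$ and $O((\ell/t_*)^{k-1})$ for $k\ge2$. Adding over the cuts proves the theorem. ∎

### B. Polynomial Constants below the First Step

The constants in Theorem 2 grow at least exponentially with $N$. Below the first step this can be avoided, although $T$ need not be a contraction there.

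**Theorem 3** (An Efficient Protocol for $\gamma<\sqrt2$). *Let $N=d$ and $\gamma<\sqrt2$. A deterministic protocol finds an $\varepsilon$-invariant parameter in at most*

$$\Big(2+\frac{L+\rho}{s}\Big)^{C}\log^2\Big(2+\frac{\max_i\|b_i\|}{\varepsilon}\Big)$$

*rounds, where $C$ depends only on $\gamma$.*

*Proof.* See the Appendix. ∎

### C. The Effect of One More Exit

**Theorem 4** (Linear Convergence with a Spare Dimension). *Let $N<d$, and let $e$ be a unit vector with $Be=0$. Put $u^0=2\gamma e$ and $u^{t+1}=T(u^t)+2\gamma e$. For every $t\ge1$, the parameter $w^t=\iota(u^t)$ is $(2^{-t}\|B\|L/s)$-invariant, and*

$$\|w^t\|\ge\frac{W}{1+3\gamma}.$$

*Proof.* The iterates lie in the hyperplane $\langle e,u\rangle=2\gamma$, on which $\|DT\|\le1/2$ by Lemma 1. Hence $\|u^{t+1}-u^t\|\le2^{-t}L/s$. The first claim follows from $F(u^t)=B(u^{t+1}-u^t)$.

Let $u^I$ be a zero of $F$ with $\|u^I\|=1/W\ge1$. Then $\|T(u^I)\|\le\|u^I\|$, and (3) shows that $K$ has diameter at most $\gamma$. So $\|u^t\|\le\|u^I\|+\gamma+2\gamma\le(1+3\gamma)\|u^I\|$. ∎

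Each client uploads only the scalar $\alpha_i(u^t)$ in each round. If any one client exits from a system with $N=d$, the proof applies with the $\gamma$ and $W$ of the original system. Indeed, deleting an equation cannot lengthen the shortest solution, so (3) remains true with the sum taken over the remaining clients.

## V. Hardness Analysis of the Invariant Penalty

### A. The Matching Lower Bound

A *discrete Brouwer function* is a map $f:\{-n,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties. First, $x+f(x)$ always lies in the grid. Second, points at $\ell_\infty$-distance one never receive opposite unit vectors. Every such function has a zero. For fixed $k\ge2$, any randomized algorithm that finds one needs $\Omega(n^{k-1})$ expected queries in the worst case [10, Theorem 2.2].

**Lemma 3** (Smoothing). *Let $f$ be a discrete Brouwer function, $0<\delta<1/2$, and $h=\delta/(4n\sqrt k)$. There is a smooth $V:\mathbb R^k\to\mathbb R^k$ with $\|D^jV\|=O_k(h^{-j})$ for $0\le j\le3$ such that:*

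1. *near any point $y$, the map $V$ is determined by the values of $f$ at no more than $2^k$ grid points, which depend only on $y$;*
2. *$\|V(y)\|_1\ge1$ unless one of these values is zero;*
3. *$\langle V(y),y\rangle\le-\|y\|_\infty$ when $\|y\|\ge\delta/2$.*

*Proof.* Take a smooth partition of unity $\{\phi(\cdot-m)\}_{m\in\mathbb Z^k}$ with $\phi$ supported in $[-2/3,2/3]^k$. Let $\pi$ clamp each coordinate to $[-n,n]$. Let $\vartheta$ be smooth, odd and nondecreasing, equal to $0$ on $[-1,1]$ and to $2$ on $[2,\infty)$. Define

$$V^0(y)=\sum_m\phi(y/h-m)f(\pi m),\qquad V_j(y)=V^0_j(y)-\vartheta\big(y_j/(nh)\big).$$

The derivative bounds and item 1 are immediate. No two values in the sum are opposite, so $\|V^0(y)\|_1=1$ unless one of them is zero. If $y_j>nh$, the boundary condition gives $V^0_j(y)\le0$, and symmetrically if $y_j<-nh$. The second term therefore causes no cancellation, which proves item 2. If $\|y\|\ge\delta/2$, then $\|y\|_\infty\ge2nh$, so $\langle V(y),y\rangle\le\|y\|_\infty-2\|y\|_\infty$. ∎

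**Theorem 5** (The Lower Bound on the Number of Rounds). *Let $k\ge2$ and $N\ge k+1$.*

*(a) Let $d=N$, $\gamma>\sqrt k$ and $\rho>0$. There are $\mu,L,p,B$ with index $\gamma$ for which every protocol needs $\Omega(\varepsilon^{-(k-1)/2})$ rounds, in the worst case over the losses, to find an $\varepsilon$-invariant parameter.*

*(b) Let $d>N$, $0<r\le1$ and $\gamma\ge C_0\sqrt k/r$, where $C_0$ is an absolute constant. For a suitable $\rho$, the same conclusion holds for finding an $\varepsilon$-invariant parameter of norm at least $rW$.*

*In both cases $L/\mu$ can be taken arbitrarily close to $1$.*

*Proof.* In case (a), set $r=1$. Write $u=(u_0,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$, and write $w=(w_0,w_y,w_z)$ in the same way.

*Step 1: the clients.* Choose weights $p_i$, unit vectors $\xi_i\in\mathbb R^k$ and vectors $\eta_i\in\mathbb R^{N-k-1}$ such that $(1,\xi_i,\eta_i)$ has second-moment matrix $\operatorname{diag}(1,I/k,I)$ under $p$. To do so, let the $\xi_i$ be the vertices of a centered regular simplex, with equal weights and $\eta_i=0$. Then split one vertex into $N-k$ equal copies whose $\eta_i$ form a suitably scaled centered regular simplex. Regard the $\eta_i$ as lying in the first coordinates of the $z$-space.

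Fix a small $\tau\in(0,1)$. For a map $H:\mathbb R^d\to\mathbb R^k$ with $DH(0)w=-w_y$, define

$$R_i(w)=\tfrac12\|w\|^2-w_0-\langle\eta_i,w_z\rangle+\tau\langle\xi_i,H(w)\rangle.$$

Then $R=\frac12\|w\|^2-w_0$, $b_i=(1,\tau\xi_i,\eta_i)$ and $s=\tau/\sqrt k$. Set $\mu=1-\tau\gamma/(2\sqrt k)$ and $L=1+\tau\gamma/(2\sqrt k)$. The index is $\gamma$, and Assumption 1 holds provided that

$$\|\nabla^2\langle\xi_i,H\rangle\|\le\gamma/(2\sqrt k).\tag{4}$$

Moreover,

$$F_i(u)=1-u_0-\langle\eta_i,z\rangle+\tau\langle\xi_i,DH(w)u\rangle.\tag{5}$$

*Step 2: a degenerate base map.* Let $\mathcal P$ be the set $\{u_0=1,\ z=0\}$ in case (a), and $\{u_0=1,\ \|u\|\le3/r\}$ in case (b). We choose $H^0$ so that

$$DH^0(w)u=-\|y\|^2y/\|u\|^2\quad\text{on }\mathcal P.\tag{6}$$

In case (a), take $H^0=(w_0/2-1)w_y$. Then $DH^0(w)u=(w_0-1)y$, which gives (6) because $w_0=1/(1+\|y\|^2)$ on $\mathcal P$. The left side of (4) equals $1/2$.

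In case (b), take a smooth $\psi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/3,\infty)$, and let $\bar\psi(t)=t^{-1}\int_0^t\psi$. Put

$$J(w)=\Big(1-\frac{\|w_y\|^2}{\|w\|^2}\Big)w_y,\qquad H^0(w)=\bar\psi(\|w\|/r)J(w)-w_y.$$

Since $J$ is homogeneous of degree one, $DH^0(w)w=\psi(\|w\|/r)J(w)-w_y$, which gives (6). We have $|\bar\psi^{(j)}(t)|=O(t^{-j})$ and $\|D^jJ(w)\|=O(\|w\|^{1-j})$, and $H^0$ is linear for $\|w\|\le r/4$. Hence $\|D^2H^0\|=O(1/r)$ and $\|D^3H^0\|=O(1/r^2)$, with absolute constants.

In both cases $H^0$ satisfies (4) with room to spare, if $C_0$ is large enough.

*Step 3: inserting the Brouwer function.* Fix a smooth $\varphi$ supported in $[-1/2,1/2]$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Fix a smooth, compactly supported $\omega(z)$ equal to $1$ for $\|z\|\le3/r$. For $0<t\le1$ and a field $P$ supported in $\|y\|\le1$, let

$$\Psi_{t,P}(w)=-t\,\varphi\Big(\frac{u_0-1}{t}\Big)\,\omega(z)\,\|u\|^{-4}P(y).$$

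This map is supported in a fixed compact set that avoids $w=0$. Inversion reverses the sign of the radial derivative, so

$$D\Psi_{t,P}(w)u=P(y)/\|u\|^2\quad\text{on }\mathcal P.$$

If $\|D^jP\|=O(at^{-j})$ for $j\le3$, the chain rule gives $\|D^j\Psi_{t,P}\|=O(at^{1-j})$ for $j\le3$.

Take $h$ and $V$ from Lemma 3. Let $\chi(y)\in[0,1]$ be a cutoff equal to $1$ for $\|y\|\le\delta/2$ and to $0$ for $\|y\|\ge\delta$, with $\|D^j\chi\|=O(\delta^{-j})$. Put

$$H=H^0+\Psi_{\delta,\ \chi\|y\|^2y}+\Psi_{h,\ \delta h^2\chi V}.$$

The second and third derivatives of both added terms are $O(\delta)$, uniformly in $n$ and $f$. Fix $\delta$ so small that (4) holds, and so that Assumption 2 holds with the given $\rho$ in case (a). On $\mathcal P$ we now have

$$DH(w)u=\frac{E(y)}{\|u\|^2},\qquad E(y)=-(1-\chi)\|y\|^2y+\delta h^2\chi V(y).$$

The field $E$ points inward on $\|y\|=\delta$, so it has a zero $y^*$ inside. By (5), $F(1,y^*,0)=0$. Thus $W\ge1/2$.

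*Step 4: decoding.* Let $w$ be a valid output. Average (5) with weights $p_i$, and then with weights $p_i\eta_i$. This shows that $u_0-1$ and the first $N-k-1$ coordinates of $z$ are $O(\varepsilon)$. Let $u'$ be obtained from $u$ by making these quantities zero. For small $\varepsilon$ we have $u'\in\mathcal P$; in case (b) this uses $\|u\|\le2/r$. By Lemma 1, $F(u')=O(\varepsilon)$. Averaging (5) at $u'$ with weights $p_i\xi_i$ gives

$$\|E(y)\|/\|u'\|^2=O(\varepsilon),$$

with a constant independent of $n$ and $f$.

If $\|y\|\ge\delta$, the left side is at least a positive constant, which is impossible for small $\varepsilon$. So $\|y\|<\delta$ and $\|E(y)\|=O(\varepsilon)$. On the other hand, Lemma 3 gives $\|E(y)\|\ge\delta h^2/\sqrt k$ unless $f$ vanishes at one of the grid points attached to $y$. Here item 2 is used for $\|y\|\le\delta/2$, and item 3 for larger $y$. With $n=\lfloor c/\sqrt\varepsilon\rfloor$ and $c$ small, the output therefore reveals a zero of $f$.

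Each round can be simulated with $2^k$ queries to $f$. The bound of [10] now gives $\Omega(n^{k-1})=\Omega(\varepsilon^{-(k-1)/2})$ rounds. ∎

Theorem 2 and part (a) together give the staircase. Its first step appears already with three clients in $\mathbb R^3$. Part (b) with $k=2$ shows that the ratio $1/(1+3\gamma)$ in Theorem 4 has the optimal order, even among protocols that use $o(\varepsilon^{-1/2})$ rounds.

### B. Least-Squares Clients

Clients with $R_i(w)=\frac12w^\top A_iw-b_i^\top w$ can upload their whole losses at once. The remaining obstacle is computation.

**Theorem 6** (PPAD-Completeness). *Given rational $A_i\succ0$, linearly independent rational $b_i$ with $N=d$, and rational $\varepsilon>0$, finding an $\varepsilon$-invariant parameter is PPAD-complete. It remains hard when $1/\varepsilon$ is polynomial in $d$, $\|A_i-I\|\le1/d$, and all $b_i$ lie within $1/d$ of one unit vector.*

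*Proof.* The map $a\mapsto\alpha(B^{-1}a)$ sends $[\mu,L]^N$ to itself. It is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most $\varepsilon$ is in PPAD [19].

For hardness we reduce from Pure-Circuit, which is PPAD-complete [18, Theorem 2.1]. In that problem, each node of a circuit with cycles is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must copy the input if it is in $\{0,1\}$.

*Step 1: a network.* Let $\sigma(t)=1/(1+t^2)$. A *unit* is a real variable $a_j$ subject to

$$|a_j-\sigma(\ell_j(a))|\le10^{-5},\tag{7}$$

where $\ell_j$ is affine. Read a value as $0$ if it is at most $0.001$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise.

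The unit $\sigma(100(x+x'))$ is a NOR gate. The chain of two units $g(x)=\sigma(100\,\sigma(100x))$ reads $0$ for $x\le0.01$ and $1$ for $x\ge0.2$. The unit $\sigma(15(1-x))$ is at most $0.01$ for $x\le0.2$ and at least $0.2$ for $x\ge0.9$. Hence $g(x)$ and $g(\sigma(15(1-x)))$ form a PURIFY gate. All these bounds allow for the errors in (7), and use that unit values lie in $[-10^{-5},1+10^{-5}]$. It thus suffices to enforce (7) for a network of $n$ units.

*Step 2: the clients.* Let $d=2n+1$ and $\kappa=1/(1000n)$. Write $u=(u_0,y)$ with $y=\kappa(a,a')\in\mathbb R^{2n}$. Define the quadratic polynomials

$$q_j(y)=\kappa\big(1-\ell_j(a)a_j'\big),\qquad q_{n+j}(y)=\kappa\,\ell_j(a)a_j\qquad(1\le j\le n).$$

For $1\le j\le2n$, let $Q_j$ be the symmetric matrix with $(1,y)^\top Q_j(1,y)=q_j(y)$. Its norm is $O(n)$. For a small inverse polynomial $\tau$, take

$$A_0=I,\quad b_0=e_0,\qquad A_j=I+\tau Q_j,\quad b_j=e_0+\tau e_j.$$

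Then $F_0=1-u_0$ and $F_j-F_0=\tau(u^\top Q_ju/\|u\|^2-y_j)$. Put $\nu=1+\|y\|^2$. For a small inverse polynomial $\varepsilon$, every $\varepsilon$-invariant parameter satisfies

$$|q_j(y)/\nu-y_j|\le2\varepsilon/\tau+O(n\varepsilon)\le10^{-6}\kappa.$$

With $\zeta_j=a_j+\mathrm ia_j'$, this gives $|1-(\nu-\mathrm i\ell_j)\zeta_j|\le2\cdot10^{-6}\nu$. Since $|\nu-\mathrm i\ell_j|\ge\nu\ge1$,

$$\Big|\zeta_j-\frac1{\nu-\mathrm i\ell_j}\Big|\le2\cdot10^{-6}.$$

In particular $|\zeta_j|\le2$, so $\nu-1\le4n\kappa^2\le4\cdot10^{-6}$. Hence $\zeta_j$ is within $10^{-5}$ of $1/(1-\mathrm i\ell_j)$, whose real part is $\sigma(\ell_j)$. This is (7). ∎

## VI. Conclusion

After enough clients exit, the invariant parameter sought by FedIPG exists. With the fewest exits, the cost of reaching it is polylogarithmic for $\gamma<\sqrt2$ and is $\Theta(\varepsilon^{-(k-1)/2})$ for $\sqrt k<\gamma<\sqrt{k+1}$, where $2\le k<N$. One further exit makes the cost logarithmic, at an unavoidable worst-case loss of order $\gamma$ in norm.

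When $\gamma^2$ is an integer, our upper and lower bounds differ by one step. The round lower bounds apply to replies that are local at the broadcast point, as in FedIPG, and not to clients that may run unrestricted local searches. The results also concern only the cost of satisfying (1), which by itself does not ensure causal validity [3], [4]. The round complexity under unrestricted local computation is a natural next question.

## Appendix: Proof of Theorem 3

Put $\gamma_1=\max\{1,(\gamma+\sqrt2)/2\}$, $\theta=1-\gamma_1/\sqrt2\in(0,0.3)$ and $A=2+(L+\rho)/s$. Call a quantity *polynomial* if it is at most $A^{C(\gamma)}$. Let $v(x)=T(x)-x$. Since $F=Bv$, it suffices to find $x$ with $\|v(x)\|\le5\varepsilon'$, where $\varepsilon'=\varepsilon/(5\max_i\|b_i\|)$.

By Lemma 1 there is $r_1\in(0,1/4]$, depending only on $\gamma$, such that $\|DT\|_F\le\gamma_1$ within distance $2r_1$ of $K$. There $DT$ is $M$-Lipschitz with $M=O(A)$. Let $X$ be the closed $r_1$-neighborhood of $K$. It is convex and has diameter $D\le2A$. Let $S(x)$ be the symmetric part of $DT(x)$. Its two largest eigenvalues satisfy

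$$\lambda_1\le\sqrt2,\qquad\lambda_1+\lambda_2\le\sqrt2\,\gamma_1=2-2\theta,$$

where $\lambda_2=-\infty$ if $N=1$. Set $r_0=\min\{r_1,\theta/(4M)\}$ and $\eta=\theta^2r_0/100$.

*Step 1: a local solver.* Call $(x,e)$ *admissible* if

$$x\in X,\quad\|e\|\le1,\quad\|v(x)\|\le\theta r_0/8,\quad S(x)-ee^\top\preceq(1-\theta/2)I.$$

On the ball of radius $r_0$ about $x$, the map $G(z)=v(z)-\langle e,z-x\rangle e$ is $4$-Lipschitz, and

$$\langle G(z)-G(z'),z-z'\rangle\le-\tfrac\theta4\|z-z'\|^2.\tag{8}$$

Hence $z\mapsto z+\frac\theta{64}G(z)$ contracts by the factor $1-\theta^2/512$ and maps the ball into itself. Its fixed point $\hat x$ satisfies

$$v(\hat x)=me,\qquad m=\langle e,\hat x-x\rangle,\qquad\tfrac14\|v(x)\|\le\|\hat x-x\|\le\tfrac4\theta\|v(x)\|.$$

We compute $\hat x$ to accuracy $\varepsilon'$ in $O(\theta^{-2}\log(2+1/\varepsilon'))$ rounds. If the computed $m$ has size at most $\varepsilon'$, we have a solution. Otherwise we know the sign of $m$.

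*Step 2: a push at slow points.* Call $x\in X$ *slow* if $\|v(x)\|<\eta$. If a slow $x$ has $\lambda_1\le1-\theta/2$, then $(x,0)$ is admissible and Step 1 finishes. Otherwise $\lambda_2<1-3\theta/2$, and a top unit eigenvector $e(x)$ satisfies

$$S(x)-e(x)e(x)^\top\preceq(1-3\theta/2)I.\tag{9}$$

Run Step 1 on $(x,e(x))$. Unless it finishes, orient $e(x)$ so that $m>0$. Define

$$P(x)=\tfrac\theta{12}\big(\eta-\|v(x)\|\big)e(x),$$

and put $P(x)=0$ at points that are not slow.

At a slow point, (8) and $m>0$ give

$$\tfrac\theta4\|\hat x-x\|^2\le\langle v(x),\hat x-x\rangle\le\langle v(x)+P(x),\hat x-x\rangle.$$

So $\|v+P\|\ge\theta\|v\|/16$. If $\|v\|\le\theta\eta/30$, then $\|v+P\|\ge\|P\|-\|v\|\ge\theta\eta/30$. Wherever $P$ is defined, we therefore have

$$\|v(x)+P(x)\|\ge\eta':=\theta^2\eta/480.\tag{10}$$

The protocol starts at $x_0\in K$ and iterates $x_{t+1}=x_t+h(v+P)(x_t)$, with $h\le1$ chosen in Step 4. The iterates stay in $X$, because $T(x)+P(x)\in X$.

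*Step 3: conflicts.* Let $x,x'$ be slow iterates with $\|x-x'\|\le\eta$. The top eigenvalue of $S(x)$ has gap at least $\theta$. The Davis–Kahan bound [20] gives a sign with

$$\|e(x)\pm e(x')\|\le2^{3/2}\|S(x)-S(x')\|/\theta\le3M\|x-x'\|/\theta\le\theta^2/100.$$

Call the pair a *conflict* if the sign is $+$. In that case, interpolate linearly from $(x,e(x))$ to $(x',-e(x'))$. Every pair on this path is admissible, by (9) and $\|v\|\le4\eta$. Each solution $\hat x$ lies within $16\eta/\theta$ of its center, and hence in all the balls of Step 1 along the path. By (8), $m$ is an $O(1/\theta)$-Lipschitz function of the interpolation parameter. It is positive at one end and negative at the other. Bisection therefore finishes after $O(\log(2+1/(\theta\varepsilon')))$ calls to Step 1.

If there is no conflict, any two slow iterates satisfy $\eta\|e(x)-e(x')\|\le2\|x-x'\|$. Since $v$ is $3$-Lipschitz, $P$ is then $\theta/2$-Lipschitz on the set of all iterates.

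*Step 4: termination.* Suppose that $n+j$ iterations give neither a solution nor a conflict. Extend $P$ by Kirszbraun's theorem, project its values onto the ball of radius $\eta$, and mollify. This gives a smooth $\theta/2$-Lipschitz map $\tilde P$ with $\|\tilde P\|\le\eta$, as close to $P$ on the iterates as we wish.

Put $V=v+\tilde P$ and $\Theta(x)=x+hV(x)$. On $X$ we have $\|V\|\le D$ and $\|DV\|\le3$, and $\Theta(X)\subseteq X$. By (10) and continuity, we may assume that $y_t=\Theta^t(x_0)$ satisfies $\|V(y_t)\|\ge\eta'/2$ for $t<n+j$.

For orthonormal $a,b$ we have $\langle DVa,a\rangle+\langle DVb,b\rangle\le-\theta$. If $h\le\theta/18$, it follows that

$$\|D\Theta\,a\|\,\|D\Theta\,b\|\le1-h\theta+9h^2\le e^{-h\theta/2}.$$

So $\Theta^j$ multiplies areas by at most $e^{-jh\theta/2}$, and lengths by at most $\Gamma=e^{3jh}$.

The closed polygon $y_0y_1\cdots y_ny_0$ bounds a cone in $X$ of area at most $nhD^2/2$. By Stokes' theorem, the integral of $\langle V,dx\rangle$ around its image under $\Theta^j$ is at most $3nhD^2e^{-jh\theta/2}$. The image of the edge $y_ty_{t+1}$ contributes at least $h\|V(y_{t+j})\|^2-3(hD\Gamma)^2$. The image of the closing edge contributes at least $-D^2\Gamma$. Dividing by $nh$ gives

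$$\frac{\eta'^2}4\le D^2\Big(3e^{-jh\theta/2}+3h\Gamma^2+\frac{\Gamma}{nh}\Big).$$

Choose $jh=O(\theta^{-1}\log(A/\eta'))$ to make the first term small, so that $\Gamma$ is polynomial. Then choose $1/h$, and finally $n$, polynomially large. The inequality fails. A solution or a conflict therefore occurs within polynomially many iterations. Adding the costs of Steps 1 and 3 proves the theorem. ∎
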